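\documentclass[10pt,journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,bm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newcommand{\bone}{\mathbf{1}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bff}{\mathbf{f}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\bh}{\mathbf{h}}
\newcommand{\bo}{\mathbf{o}}
\newcommand{\br}{\mathbf{r}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bphi}{\bm{\phi}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\ind}{\mathbb{I}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\err}{err}

\begin{document}
\title{The Critical Window of Spectral Community Detection in Large Noisy Networks}
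\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Two arbitrary communities of comparable sizes are joined by random external edges with probability $p$ and corrupted by Erd\H{o}s--R\'enyi noise with probability $q$. Chen and Hero described a phase transition of the Fiedler vector in this model and bounded its critical value. We study how abrupt the transition is, assuming that the critical value $p^*$ is bounded away from one. As the external edges are added to an $n$-node network, with probability at least $1-\epsilon$ the squared overlap of the Fiedler vector with the communities falls from $1-\epsilon$ to $\epsilon$ within a random interval of $p$ of length $O_\epsilon(1/n+\sqrt{(p^*+q)/(n\log n)})$. This holds at every density and noise level. The bound shrinks further, by up to a power of $n$, when the internal degrees are large enough. For dense networks with equal community sizes we construct communities that attain these bounds up to a constant factor. For the dense symmetric stochastic block model we obtain the scaling limit: the transition point has Gumbel fluctuations, and the overlap follows an explicit curve in a window of order $\sqrt{\log n}/n$, at whose center K-means drops from almost perfect detection to chance level.
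\end{abstract}

\section{Introduction}
Community detection seeks to recover groups of nodes from the edges of a graph. Let $A$ be the adjacency matrix of an undirected network with $n$ nodes and two communities, let $\bone$ be the all-one vector, and let $L=\diag(A\bone)-A$ be the graph Laplacian, with eigenvalues $0=\lambda_1(L)\le\lambda_2(L)\le\cdots$. A Fiedler vector is a minimizer in
\[
\lambda_2(L)=\min_{\|\bx\|=1,\ \bone^T\bx=0}\bx^TL\bx .
\]
Spectral community detection has three steps:
\begin{enumerate}
\item Form $L$.
\item Find a Fiedler vector $\by$.
\item Split the entries of $\by$ into two groups by K-means.
\end{enumerate}

Chen and Hero \cite{CH15noisy} studied this method for two arbitrary communities with random external edges of probability $p$ and noisy edges of probability $q$. Their main result is a phase transition in the large network limit. Below a critical value of $p$ the Fiedler vector is aligned with the communities, and above it the alignment is lost. They give bounds on the critical value that agree for equal community sizes. Such a limit statement does not say how fast the alignment is lost, or what the Fiedler vector does in between.

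We answer these questions by adding the external edges one at a time and following the Fiedler vector. For communities of comparable sizes whose critical value $p^*$ is bounded away from one, Theorem~\ref{thm_upper} confines the transition to a window of order
\begin{equation}\label{eq_width}
\frac1n\left(1+\frac{\sigma^2}{\Gamma+\sigma\sqrt{\log n}}\right)
\end{equation}
around a random point $p_c$. Here $\sigma^2=1+n[p^*(1-p^*)+q(1-q)]$, and $\Gamma\ge0$ is a margin between the internal degrees and the algebraic connectivity, defined in \eqref{eq_param}. No condition on the density or on the eigenvalue gaps inside the communities is needed. Theorem~\ref{thm_lower} shows that \eqref{eq_width} is attained by dense communities of equal size, for every order of $\Gamma$ between $\sqrt{n\log n}$ and $n/\log^4n$. In particular, the worst-case width for dense networks is of exact order $1/\sqrt{n\log n}$. Theorem~\ref{thm_sbm} gives the limit law of $p_c$ and the limiting shape of the transition for the dense symmetric stochastic block model, which is the model simulated in \cite{CH15noisy}.

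\section{Network Model and Related Works}
The communities are arbitrary simple graphs on node sets $V_1,V_2$ of sizes $n_1,n_2$, with adjacency matrices $A_{S_k}$, Laplacians $L_{S_k}$ and internal degrees $d_i$. As in \cite{CH15noisy}, we observe
\[
A(p)=\begin{bmatrix}A_{S_1}&C_S(p)\\ C_S(p)^T&A_{S_2}\end{bmatrix}+A_N ,
\]
where $C_S(p)$ has independent Bernoulli$(p)$ entries and $A_N$ is an independent Erd\H{o}s--R\'enyi graph with edge probability $q\in[0,1]$. We couple all values of $p$ in the usual way. Each external pair $e$ has an independent uniform label $U_e\in[0,1]$, and it is an edge of $C_S(p)$ when $U_e\le p$.

Let $\bu$ be the unit vector that is orthogonal to $\bone$, constant on each community, and positive on $V_1$. Its two values differ by $\sqrt{n/(n_1n_2)}$. Let $\by(p)$ be a Fiedler vector of $L(p)$, chosen by any fixed rule that depends only on the observed graph. The \emph{overlap} and the \emph{transition point} are
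\[
\omega(p)=(\bu^T\by(p))^2,\qquad p_c=\inf\{p:\omega(p)\le1/2\},
\]
with $p_c=1$ if the set is empty. The limits $\omega\to1$ and $\omega\to0$ are the normalized forms of Case 1 and Case 2 in \cite{CH15noisy}. Define
\begin{equation}\label{eq_param}
\begin{gathered}
p^*=\min_{k}\frac{\lambda_2(L_{S_k})}{n_k},\qquad
\gamma=\min_k\min_{i\in V_k}(d_i-n_kp^*),\qquad
\Gamma=\min\Big\{\max\{\gamma,0\},\frac{n}{\log^4n}\Big\},\\
\sigma_p^2=1+n[p(1-p)+q(1-q)],\qquad
\eta_p=1+\frac{\sigma_p^2}{\Gamma+\sigma_p\sqrt{\log n}},
\end{gathered}
\end{equation}
and put $\sigma=\sigma_{p^*}$, $\eta=\eta_{p^*}$ and $w=\sigma\sqrt{\log n}+\log n$. Our only standing assumption is that, for a fixed $\rho>0$,
\begin{equation}\label{eq_assume}
n_1,n_2\ge\rho n,\qquad p^*\le1-\rho .
\end{equation}
The communities and $q$ may depend on $n$.

The noiseless model is treated in \cite{CH15}, and \cite{CH18} extends it to several clusters and to weighted edges. Both papers bound the limiting critical value. Mor\'an Ledezma \cite{Moran26} identifies it as the smallest normalized spectral gap for hierarchical graphons with unequal community sizes, so we do not regard the formula for $p^*$ as new. Concentration of the Laplacian in operator norm \cite{Oliveira09,Tropp12} and the Davis--Kahan theorem \cite{DK70} confine the transition to a window of order $w/n$. This is the best general bound we know of. Since $\eta\le w/\log n$, the window \eqref{eq_width} is always smaller by a factor of at least $\log n$.

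Sufficient conditions for exact recovery are given in \cite{DLS21} for the block model, and in \cite{Bhaskara24} for deterministic communities of equal size with a large eigenvalue gap. These results concern the phase below the transition. For deterministic interconnections, an exact eigenvalue crossing produces an abrupt transition \cite{RA13,SSV14}. The role of localized eigenvectors was studied by statistical physics methods in \cite{KK15}. Extreme eigenvalues of centered random Laplacians follow the extreme diagonal entries \cite{Bandeira18}, and Campbell, Luh and O'Rourke \cite{CLO26} proved that they have Gumbel fluctuations. Their model has no communities, and it is the closest precedent for Section~\ref{sec_sbm}.

Throughout, $n$ is large and $\|\cdot\|$ is the Euclidean or operator norm. The positive constants $c,C$ depend only on $\rho$ unless stated otherwise. A bound holds \emph{with high probability} (w.h.p.) if its failure probability can be made smaller than any prescribed power of $1/n$ by adjusting the constants.

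\section{Phase Transition Analysis}\label{sec_analysis}
We show that one scalar, the gap $\Delta(p)$ defined below, determines the phase of the Fiedler vector as soon as $|\Delta(p)|\gg\eta$.

\subsection{The Two Cases}
Let $\cV$ be the space of vectors that sum to zero on each community, and let $P$ be the orthogonal projector onto it. Thus $\bone^\perp=\operatorname{span}(\bu)\oplus\cV$. If $L_B$ is the Laplacian of the complete bipartite graph between $V_1$ and $V_2$, then
$\EE L=(L_{S_1}\oplus L_{S_2})+pL_B+q(nI-\bone\bone^T)$.
Put $t=p+q$. On $\bone^\perp$ write
\[
L-ntI=M+E,\qquad E=L-\EE L .
\]
Then $M\bu=0$, and $M=L_{S_k}-n_kpI$ on zero-sum vectors supported on $V_k$. Hence the smallest eigenvalue of $M$ on $\cV$ has the sign of $p^*-p$ and has modulus at least $\rho n|p-p^*|$. It differs by at most $\|E\|$ from
\[
\Delta(p)=\min_{\bx\in\cV,\ \|\bx\|=1}\bx^TL(p)\bx-nt .
\]
By interlacing, $\lambda_2(L)\le nt+\Delta\le\lambda_3(L)$. So every $\bx\perp\bone$ satisfies
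\begin{align*}
&\text{Case 1 } (\Delta>0):\quad \|(I-\by\by^T)\bx\|\le\|(M+E)\bx\|/\Delta,\\
&\text{Case 2 } (\Delta<0):\quad |\by^T\bx|\le\|(M+E)\bx\|/|\Delta| .
\end{align*}
Let $\err(p)=|\omega(p)-\ind\{\Delta(p)>0\}|$. Taking $\bx=\bu-\bh$ gives, for every $\bh\perp\bone$,
\begin{equation}\label{eq_basic}
\sqrt{\err(p)}\le\|\bh\|+\frac{\|(M+E)(\bu-\bh)\|}{|\Delta(p)|}.
\end{equation}
The choice $\bh=0$ is the Davis--Kahan bound. We will choose $\bh$ so as to cancel most of the residual $E\bu$.

\subsection{Concentration Estimates}
For a pair $e=\{i,j\}$ with $i<j$ let $\bb_e=\be_i-\be_j$, where the $\be_i$ are the coordinate vectors. In this subsection $E=\sum_eX_e\bb_e\bb_e^T$, where the $X_e=X_{ij}=X_{ji}$ are any independent centered variables with $|X_e|\le2$ and $\sum_j\EE X_{ij}^2\le s^2$ for all $i$, and $s\ge1$. In our model one can take $s=\sigma_p$. The matrix Bernstein inequality \cite{Tropp12}, with summands of norm at most $4$ and matrix variance at most $4s^2$, gives w.h.p.
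\begin{equation}\label{eq_norm}
\|E\|\le C(s\sqrt{\log n}+\log n).
\end{equation}

Let $\zeta_i=\sum_jc_{ij}X_{ij}$ with deterministic $|c_{ij}|\le1$, and let $Q$ be a deterministic matrix. Then w.h.p.
\begin{equation}\label{eq_vec}
\|Q\bm\zeta\|\le Cs\big(\|Q\|_F+\|Q\|\log^2n\big).
\end{equation}
To see this, split $\bm\zeta=\bm\zeta^<+\bm\zeta^>$ according to whether $j<i$ or $j>i$. Each part has independent centered coordinates of variance at most $s^2$, so $\EE\|Q\bm\zeta^<\|^2\le s^2\|Q\|_F^2$. By Bernstein's inequality, truncating the coordinates at $\tau=Cs\log n$ changes nothing w.h.p. After truncation the median of $\|Q\bm\zeta^<\|$ is therefore at most $2s\|Q\|_F$. Talagrand's inequality \cite{Talagrand95} states that a convex $1$-Lipschitz function of independent variables in $[-\tau,\tau]$ deviates from its median by $x$ with probability at most $4e^{-x^2/(16\tau^2)}$. Applying it to both parts proves \eqref{eq_vec}. Since $(E\bu)_i=\sum_jX_{ij}(u_i-u_j)$, we obtain w.h.p.
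\begin{equation}\label{eq_lin}
\|QE\bu\|\le\frac{Cs}{\sqrt n}\big(\|Q\|_F+\|Q\|\log^2n\big),\qquad\|E\bu\|\le Cs .
\end{equation}

We also need a second-order estimate without logarithms. For deterministic $R$, w.h.p.
\begin{equation}\label{eq_quad}
\|ERE\bu\|\le Cs^2\|R\| .
\end{equation}
Let $r_i=\sum_jX_{ij}^2$. Applying \eqref{eq_vec} with $Q=I$ to the variables $X_e$ and $(X_e^2-\EE X_e^2)/2$ gives $\|\br\|\le Cs^2\sqrt n$ and $\|E\|_F\le Cs\sqrt n$. Let primes denote an independent copy. Conditionally on $E'$, \eqref{eq_lin} with $Q=E'R$ gives $\|E'RE\bu\|\le Cs^2\|R\|$ w.h.p. Now
\[
E'RE\bu=\sum_{e,f}X'_eX_f\,(\bb_e^TR\bb_f)(\bb_f^T\bu)\,\bb_e .
\]
The terms with $e=f$ contribute at most $C\|R\|(r_i+r_i')/\sqrt n$ to coordinate $i$, so their sum has norm at most $Cs^2\|R\|$. The same holds for the terms with $e=f$ in $ERE\bu$. For the other terms we use decoupling \cite{dlPMS95}: for vector-valued kernels $F_{ef}$ and an absolute constant $C$,
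\[
\PP\Big(\Big\|\sum_{e\ne f}F_{ef}(X_e,X_f)\Big\|\ge x\Big)\le C\,\PP\Big(C\Big\|\sum_{e\ne f}F_{ef}(X'_e,X_f)\Big\|\ge x\Big).
\]
This proves \eqref{eq_quad}.

\subsection{Counting the Competing Eigenvalues}
Fix $p$ and a cutoff $b>0$. Let $\Pi=\bu\bu^T+\Pi_1+\Pi_2$ be the spectral projector of $M$ for the interval $[-b,b]$, where $\Pi_k$ acts on $V_k$. Let $B$ be the set of nodes $i\in V_k$, $k=1,2$, with $|d_i-n_kp|\le2b$. For $i\in V_k$,
\[
(L_{S_k}-n_kpI)\Pi_k\be_i=(d_i-n_kp)\Pi_k\be_i-\Pi_kA_{S_k}\be_i ,
\]
and the left side has norm at most $b\|\Pi_k\be_i\|$. Because $\Pi_k$ annihilates constant vectors,
\[
\|\Pi_kA_{S_k}\be_i\|^2\le\min\{d_i,n_k-d_i\}\le2\sigma_p^2+|d_i-n_kp| .
\]
For $i\notin B$ it follows that $\|\Pi_k\be_i\|^2\le2\sigma_p^2/b^2+2/b$. Summing over $i$ gives
\begin{equation}\label{eq_rank}
\rank\Pi\le1+|B|+2n\big(\sigma_p^2/b^2+1/b\big).
\end{equation}

If $B$ is large, the network is already well past the transition. More precisely, when $\sigma_p$ exceeds a large constant $C_2$, there is a deterministic $b$ with $\sigma_p^2/b\le C\eta_p$ such that
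\begin{equation}\label{eq_dich}
\text{either}\quad|B|\le n\sigma_p^2/b^2,\qquad\text{or}\quad\Delta(p)\le-cb\ \text{ w.h.p.}
\end{equation}

Suppose first that $\Gamma\ge C_1(\sigma_p\sqrt{\log n}+\log n)$ for a large constant $C_1$, and take $b=\Gamma/4$. Then $\sigma_p^2/b\le8\eta_p$. If $B$ contains a node $i\in V_k$, then $n_kp\ge d_i-2b\ge n_kp^*+\Gamma/2$. By \eqref{eq_norm}, $\Delta\le-\rho\Gamma/2+\|E\|\le-\rho b$ w.h.p.

Otherwise take $b=c_0\min\{\sigma_p^2,\sigma_p\sqrt{\log n}\}$ with $c_0<1$ small. The upper bound on $\Gamma$ gives $\eta_p\ge c\max\{1,\sigma_p/\sqrt{\log n}\}$, so again $\sigma_p^2/b\le C\eta_p$. Suppose that $|B|>n\sigma_p^2/b^2$, which implies $|B|\ge n/\log n$. The degree fluctuation $\xi_i=E_{ii}$ is a sum of independent centered variables bounded by one, with total variance $s_i^2\in[\rho\sigma_p^2/2,\sigma_p^2]$. Kolmogorov's converse exponential inequality \cite[Lemma 8.1]{LT91} gives absolute constants $c',C'$ such that
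\[
\PP(\xi_i\le-x)\ge e^{-x^2/s_i^2}\qquad\text{for }C's_i\le x\le c's_i^2 .
\]
Choosing $c_0$ small and then $C_2$ large, we get $b\ge1$ and $\PP(\xi_i\le-5b)\ge n^{-1/2}$. Each $X_e$ affects only two of the $\xi_i$, so Finner's generalized H\"older inequality \cite{Finner92} yields
\[
\PP(\xi_i>-5b\ \text{for all }i\in B)\le\prod_{i\in B}\PP(\xi_i>-5b)^{1/2}\le e^{-\sqrt n/(2\log n)} .
\]
Take $i\in B\cap V_k$ with $\xi_i\le-5b$, and let $\bx=P\be_i$. Then $\|\bx\|\le1$ and, by \eqref{eq_norm},
\[
\bx^T(M+E)\bx\le(d_i-n_kp+1)+\xi_i+C\|E\|/\sqrt n\le2b+1-5b+o(b)\le-b .
\]
This completes the proof of \eqref{eq_dich}.

\subsection{The Transition Inequality}
We next show that for each fixed $p$, w.h.p.,
\begin{equation}\label{eq_fixed}
\err(p)\le C\min\{\sigma_p^2/\Delta^2,\ \eta_p/|\Delta|\}.
\end{equation}
The first bound follows from \eqref{eq_lin} and \eqref{eq_basic} with $\bh=0$. It implies the second if $\sigma_p\le C_2$, because $\err\le1$. It also implies the second if $|\Delta|\ge cb$. By \eqref{eq_dich}, we may therefore assume $|B|\le n\sigma_p^2/b^2$ and $|\Delta|<cb$.

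Let $R$ be the inverse of $M$ on the orthogonal complement of the range of $\Pi$ in $\bone^\perp$, extended by zero. Then $\|R\|\le1/b$. For $\bh=RE\bu$ we have $\|\bh\|\le C\sigma_p/b$ and
\[
(M+E)(\bu-\bh)=\Pi E\bu-ERE\bu .
\]
By \eqref{eq_lin}, \eqref{eq_quad} and \eqref{eq_rank}, this residual has norm at most
\[
C\left(\frac{\sigma_p^2}{b}+\frac{\sigma_p}{\sqrt b}+\frac{\sigma_p\log^2n}{\sqrt n}\right)\le C\eta_p .
\]
Here we used $x\le1+x^2$ and $\Gamma+\sigma_p\sqrt{\log n}\le2n/\log^4n$. Now \eqref{eq_basic} gives $\err\le C(\sigma_p^2/b^2+\eta_p^2/\Delta^2)$. Since $|\Delta|<cb$ and $\err\le1$, this proves \eqref{eq_fixed}.

We can replace $\eta_p$ by $\eta$. As $\sigma_p^2\le\sigma^2+n|p-p^*|$, \eqref{eq_norm} gives $\|E\|\le\frac\rho4(C_3w+n|p-p^*|)$ for some constant $C_3$. So when $n|p-p^*|\ge C_3w$, the gap $\Delta$ has the sign of $p^*-p$ and $|\Delta|\ge\rho n|p-p^*|/2$. If $n|p-p^*|\ge C_3w+\sigma^2$, then $\sigma_p^2\le C|\Delta|$, and the first bound in \eqref{eq_fixed} is at most $C/|\Delta|$. If not, then $\sigma_p^2\le C(\sigma^2+\log n)$. In that case $\eta_p\le C\eta$, because the increasing function $f(s)=s^2/(\Gamma+s\sqrt{\log n})$ satisfies $f(Cs)\le C^2f(s)$ and $f(\sqrt{\log n})\le1$.

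Finally, take a union bound over a grid of values of $p$ with mesh $n^{-9}$. With probability $1-O(n^{-5})$, the labels $U_e$ are more than $2n^{-9}$ apart from each other and from $0$ and $1$. Every $p$ then has the same graph as a grid point within distance $2n^{-9}$, at which $\Delta$ and $E$ differ by $O(n^{-8})$. We use this grid argument below without further comment. We have proved the following.

\begin{proposition}\label{prop_static}
Assume \eqref{eq_assume}. With probability at least $1-n^{-4}$, for all $p\in[0,1]$,
\begin{equation}\label{eq_static}
\big|\omega(p)-\ind\{\Delta(p)>0\}\big|\le C\eta/|\Delta(p)| .
\end{equation}
On the same event, whenever $n|p-p^*|\ge Cw$, the gap $\Delta(p)$ has the sign of $p^*-p$ and $|\Delta(p)|\ge cn|p-p^*|$.
\end{proposition}

\section{Upper and Lower Bounds on the Critical Window}
\subsection{Upper Bound}
By \eqref{eq_static}, it remains to show that $\Delta$ crosses the range $|\Delta|=O(\eta)$ quickly and does not return. Fix $K\ge1$ and let
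\[
a=\rho K\eta/16,\qquad T=\inf\{p:\Delta(p)\le a\}.
\]
The bound we aim for is trivial for bounded $K$. We may thus assume that $a\ge1$ and that $C\eta/a<1/2$ for the constant in \eqref{eq_static}.

Let $E_C(p)$ be the centered Laplacian of the edges of $C_S(p)$ alone. By Proposition~\ref{prop_static} and \eqref{eq_norm}, with probability $1-O(n^{-4})$ we have $T\le1-\rho/2$ and $\|E_C(T)\|\le\rho^2n/8$. Condition on the noise and on a history up to the stopping time $T$ with these two properties. The labels of the absent external pairs are then independent and uniform on $(T,1]$. By right continuity, $\Delta(T)\le a$.

Let $\bx\in\cV$ be a unit vector attaining $\Delta(T)$. Put $\psi_e=(\bb_e^T\bx)^2\le2$ and $Y(p)=\sum_{T<U_e\le p}\psi_e$. Using $\bx$ as a test vector at later times gives
\begin{equation}\label{eq_test}
\Delta(p)\le a+Y(p)-n(p-T),\qquad p\ge T.
\end{equation}
Since $\bx\in\cV$, we have $\bx^TL_B\bx\le\max_kn_k\le(1-\rho)n$. Therefore
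\[
\sum_{U_e>T}\psi_e=(1-T)\bx^TL_B\bx-\bx^TE_C(T)\bx\le(1-T)(1-3\rho/4)n .
\]
Choose $\theta>0$ with $e^{2\theta}(1-3\rho/4)\le1-\rho/2$, and let $p_j=\min\{1,T+j/n\}$. From $e^{\theta\psi_e}-1\le\theta e^{2\theta}\psi_e$ we get $\EE e^{\theta Y(p_j)}\le e^{\theta(1-\rho/2)j}$. Hence
\[
\PP\big(Y(p_j)>a+(1-\rho/4)j\ \text{for some }j\ge1\big)\le\sum_{j\ge1}e^{-\theta a-\theta\rho j/4}\le Ce^{-\theta a}.
\]
Outside this event, \eqref{eq_test} and the monotonicity of $Y$ give $\Delta(p)\le3a-\rho n(p-T)/4$ for all $p\ge T$.

So $\Delta>a$ before $T$, and $\Delta\le-a$ from $T+K\eta/n$ on. By \eqref{eq_static}, $\omega\ge1-C/K$ in the first range and $\omega\le C/K$ in the second, and $T\le p_c\le T+K\eta/n$. Since $\eta\le w$, Proposition~\ref{prop_static} also gives $|p_c-p^*|\le Cw/n$. This establishes our main result.

\begin{theorem}\label{thm_upper}
For each $\rho>0$ there are $c,C,n_0>0$ with the following property. Let $n\ge n_0$, let the communities be arbitrary subject to \eqref{eq_assume}, and let $q\in[0,1]$ and $K\ge1$. With probability at least $1-Ce^{-cK\eta}-n^{-3}$,
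\[
\big|\omega(p)-\ind\{p<p_c\}\big|\le\frac CK\qquad\text{for all }p\in[0,1]\text{ with }|p-p_c|>\frac{K\eta}{n}.
\]
Moreover, $|p_c-p^*|\le C(\sigma\sqrt{\log n}+\log n)/n$ with probability at least $1-n^{-4}$.
\end{theorem}

By the Borel--Cantelli lemma, $p_c-p^*\to0$ almost surely under \eqref{eq_assume}. The two bounds of \cite{CH15noisy} are thus replaced by one value, which does not depend on the noise.

The bound on the window remains informative when the Laplacian does not concentrate. For example, let $q=0$ and $1\ll np^*\le\log n$. Then $\eta=O(1)$ and $\Delta(p)\ge\rho np^*-np$, so \eqref{eq_static} gives $p_c\ge\rho p^*/2$. The average external degree at $p_c$ diverges, yet the transition is completed while it grows by $O(1)$.

\subsection{Lower Bound}
We now construct dense communities for which the window has order $\eta/n$. The first community will have about $\ell^2/2$ spread-out eigenvectors that compete with $\bu$ at the same time. Fix $p_0\in(0,1)$ and $q\in[0,1]$; constants may now depend on them. Let $n=2\ell m$, where $m$ is even and
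\begin{equation}\label{eq_range}
\ell\ge\log^4n,\qquad m\ge C_0\,\ell\log n
\end{equation}
for a large constant $C_0$.

\emph{An auxiliary matrix.} We need an $m\times\ell$ matrix $O$ with orthonormal columns such that $O^T\bone=0$, $|O_{ia}|\le C/\sqrt m$, and, for any independent centered $\zeta_i$ of sub-Gaussian norm at most one, w.h.p.
\begin{equation}\label{eq_frame}
\|O^T\diag(\bm\zeta)O\|\le C\sqrt{\ell/m}.
\end{equation}
Let $\bo_1,\dots,\bo_{m/2}$ be independent and uniform on $\{\pm1\}^\ell$, and put $\Sigma=\frac2m\sum_i\bo_i\bo_i^T$. Let the rows of $O$ be the $m$ vectors $\pm m^{-1/2}\Sigma^{-1/2}\bo_i$. Then $O^TO=I$ and $O^T\bone=0$. For fixed coefficients $\alpha_i$, Bernstein's inequality and a $1/4$-net of the sphere show that, with probability at least $1-2e^{-x}$,
\begin{equation}\label{eq_net}
\Big\|\sum_i\alpha_i(\bo_i\bo_i^T-I)\Big\|\le C\big(\|\bm\alpha\|\sqrt{\ell+x}+\|\bm\alpha\|_\infty(\ell+x)\big).
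\end{equation}
In particular, $\Sigma$ and all $\Sigma_i=\Sigma-\frac2m\bo_i\bo_i^T$ are w.h.p.\ within $C\sqrt{\ell/m}$ of $I$. The Sherman--Morrison formula and the identity $\Sigma^{-1/2}=\frac1\pi\int_0^\infty(\Sigma+sI)^{-1}s^{-1/2}ds$ give
\[
|\bo_i^T\Sigma^{-1/2}\be_a|\le1+\frac1\pi\int_0^\infty\Big|\bo_i^T\Big[(\Sigma_i+sI)^{-1}-\frac{I}{1+s}\Big]\be_a\Big|\frac{ds}{\sqrt s}.
\]
The bracket is independent of $\bo_i$ and has norm at most $C\sqrt{\ell/m}\,(1+s)^{-2}$. Given the other vectors, the integral therefore has sub-Gaussian norm at most $C\sqrt{\ell/m}\le C/\sqrt{\log n}$. This gives the entrywise bound w.h.p.

For \eqref{eq_frame}, first take the $\alpha_i$ to be independent standard Gaussians, and let $r=\lceil\log n\rceil$. By \eqref{eq_net}, the $L^r$ norm of $\|\sum_i\alpha_i\bo_i\bo_i^T\|$ is at most $C(\sqrt{m\ell}+\ell\sqrt{\log n})\le C\sqrt{m\ell}$. By Markov's inequality we can fix the $\bo_i$ so that this bound holds over $\bm\alpha$ alone, together with the properties above. Symmetrization and the contraction principle for variables with dominated tails \cite[Lemma 4.6]{LT91} show that replacing the $\alpha_i$ by independent centered variables of bounded sub-Gaussian norm increases this $L^r$ norm by at most a constant factor. Markov's inequality now gives \eqref{eq_frame}.

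\emph{The communities.} Identify $V_1$ with $\{1,\dots,\ell\}\times\{1,\dots,m\}$ and define
\[
S_{(a,i),(a',j)}=O_{ia'}O_{ja},
\]
extended by zero to $V_2$. This pattern is modeled on the classical construction of symmetric Hadamard matrices of square order \cite{GS70}. We have $S=ZFZ^T$, where $Z=I_\ell\otimes O$ is an isometry and $F$ exchanges the two factors of $\mathbb R^\ell\otimes\mathbb R^\ell$. Thus $S=PSP$, its eigenvalues lie in $\{0,\pm1\}$, its entries are $O(1/m)$, and $\|S\|_F=\ell$. Its eigenprojector $\Pi_+$ for the eigenvalue $1$ has rank $\ell(\ell+1)/2$.

Let $b=c_1m$, with $c_1$ so small that all numbers $p_0+bS_{ij}$ lie in $[0,1]$. Inside each community, join $i$ and $j$ independently with probability $p_0+bS_{ij}$. For now, expectations also average over these edges. Then
\[
M=\delta P+b(P-S),\qquad\delta=\delta(p)=n(p_0-p)/2-b .
\]
For $C_0$ large, $\sqrt{n\log n}$ is an arbitrarily small multiple of $b$. By \eqref{eq_norm}, w.h.p.\ all $d_i$ are within $b/4$ of $np_0/2$, and $np^*/2$ is within $b/4$ of $np_0/2-b$. Hence $p^*\to p_0$, $\Gamma\asymp m$ and $\eta\asymp\ell$.

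For a large constant $K$, let $\cI=\{p:K\ell\le\delta(p)\le(K+\frac12)\ell\}$. This interval has length $\ell/n$. Let $E$ be the centered Laplacian at its left endpoint. By \eqref{eq_norm} applied to the increments, $\|E(p)-E\|\le C\sqrt{\ell\log n}=o(\ell)$ uniformly on $\cI$.

\emph{Estimates on $E$.} Put $\bg=E\bu$. With probability $1-o(1)$,
\begin{gather}
\|E\|\le b/2,\qquad\|\Pi_+E\Pi_+\|\le C\ell,\qquad\|E\Pi_+\|\le C\sqrt n,\label{eq_low1}\\
\|\bg\|\le C\sqrt n,\qquad\|E\bg\|\le Cn,\qquad\|S\bg\|\le C\ell,\qquad|\bu^T\bg|=o(\ell),\label{eq_low2}\\
\|\Pi_+\bg\|\ge c\ell,\qquad\|\Pi_+E\bg\|=o(n).\label{eq_low3}
\end{gather}
To prove \eqref{eq_low1}, write $E=\diag(\bm\xi)-W$, where $W$ has zero diagonal. Hoeffding's inequality and a net give $\|W\|\le C\sqrt n$ and $\|\Pi_+W\Pi_+\|\le C\ell$. Split $\bm\xi=\bm\xi^<+\bm\xi^>$ as before. Each part has independent coordinates of sub-Gaussian norm at most $C\sqrt n$. Since $Z^T\diag(\bm\xi^<)Z$ is block diagonal, \eqref{eq_frame} bounds its norm by $C\sqrt{n\ell/m}\le C\ell$. The variables $\min\{(\xi_i^<)^2,Cn\log n\}$ equal $(\xi_i^<)^2$ w.h.p., and they have mean $O(n)$ and sub-Gaussian norm $O(n\sqrt{\log n})$. So \eqref{eq_frame} and \eqref{eq_range} also give $\|\diag(\bm\xi^<)Z\|^2\le Cn$. The same holds for $\bm\xi^>$, and \eqref{eq_low1} follows.

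The bounds \eqref{eq_low2} are cases of \eqref{eq_lin} and \eqref{eq_quad}. For \eqref{eq_low3}, note that the coordinates of $\bg$ on $V_1$ are independent, centered and identically distributed, with variance of order one and bounded fourth moment. Hence $\|\Pi_+\bg\|^2$ has mean of order $\ell^2$ and variance $O(\ell^2)$. All external pairs have the same variance, so $\EE[E^2\bu]$ is a multiple of $L_B\bu=n\bu$, which $\Pi_+$ annihilates. Expanding the variance gives
\[
\EE\|\Pi_+E^2\bu\|^2\le C\sum_{e,f}\|\Pi_+\bb_e\|^2(\bb_e^T\bb_f)^2(\bb_f^T\bu)^2\le C\sum_e\|\Pi_+\bb_e\|^2\le Cn\ell^2=o(n^2).
\]
Chebyshev's inequality proves \eqref{eq_low3}.

\emph{The overlap on $\cI$.} The following bounds are uniform in $p\in\cI$, and $c,C$ do not depend on $K$. For a unit vector $\bx\in\cV$ put $s=\|(P-\Pi_+)\bx\|$. By \eqref{eq_low1},
\[
\bx^T(M+E)\bx\ge\delta-C\ell-C\sqrt n\,s+bs^2/2\ge\delta-C\ell-Cn/b .
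\]
As $n/b\asymp\ell$, we get $\Delta(p)\ge K\ell/2$ for large $K$. Take $\bh=P\bg/b$, so that $\|\bh\|=o(1)$. By \eqref{eq_low2},
\[
\br:=(L(p)-ntI)(\bu-\bh)=S\bg-E\bg/b+o(\ell).
\]
Thus $\|\br\|\le C\ell$, while $\|\Pi_+\br\|\ge c\ell$ by \eqref{eq_low3}. For large $K$, \eqref{eq_basic} gives $\omega\ge3/4$. The number $\theta=\lambda_2(L)-nt$ satisfies $\theta\,\by^T(\bu-\bh)=\by^T\br$, so $|\theta|\le C\ell$.

Write $\by=\alpha(\bu-\bh)+\bx$ with $\alpha=\bu^T\by$. Then $\bx\in\cV$ and $\|\bx\|\le\sqrt{1-\omega}+o(1)$. The matrix $Q=P(L-\lambda_2(L)I)P$ is positive semidefinite, and the eigenvector equation gives $Q\bx=-\alpha(P\br+\theta\bh)$. Hence $\|Q\bx\|\le C\ell$ and $\|\Pi_+Q\bx\|\ge c\ell$. Let $\bw$ be the unit vector along $\Pi_+Q\bx$. By \eqref{eq_low1}, $\bw^TQ\bw\le CK\ell$. The Cauchy--Schwarz inequality now gives
\[
c\ell^2\le(\bw^TQ\bx)^2\le(\bw^TQ\bw)(\bx^TQ\bx)\le CK\ell^2\|\bx\| .
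\]
So $1-\omega\ge c/K^2$. By Fubini's theorem we may fix the internal edges so that these conclusions keep probability $1-o(1)$. This proves the lower bound.

\begin{theorem}\label{thm_lower}
Fix $p_0\in(0,1)$ and $q\in[0,1]$. There are $C_0,\epsilon>0$ such that the following holds as $n=2\ell m\to\infty$, with $m$ even and \eqref{eq_range} in force. There are two deterministic communities of size $n/2$ with $p^*\to p_0$, $\Gamma\asymp m$ and $\eta\asymp\ell$, and a deterministic interval $\cI$ of length $\ell/n$, such that
\[
\PP\big(3/4\le\omega(p)\le1-\epsilon\ \text{ for all }p\in\cI\big)\to1 .
\]
\end{theorem}

For these networks $\eta$ cannot be replaced in Theorem~\ref{thm_upper} by any quantity of smaller order. The choice $m\asymp\ell\log n$ gives a window of order $1/\sqrt{n\log n}$, which is the largest that Theorem~\ref{thm_upper} allows.

\section{Performance Evaluation under the Stochastic Block Model}\label{sec_sbm}
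We evaluate the transition analytically when $n_1=n_2$ and both communities are independent Erd\H{o}s--R\'enyi graphs with a fixed edge probability $p_0\in(0,1)$. The noise level $q$ is also fixed. We will see that $\bu$ competes with a single node, the one of smallest degree. The result is a two-level avoided crossing of the classical kind \cite{vNW29}. Put $v=p_0(1-p_0)+q(1-q)$ and
\[
a_n=\sqrt{2\log n},\quad b_n=a_n-\frac{\log\log n+\log4\pi}{2a_n},\quad
\Lambda=a_n\sqrt{nv},\quad\nu=\frac{nv}{\Lambda},\quad\beta=a_n\sqrt v .
\]
In this section expectations include the internal edges, and all estimates hold with probability $1-o(1)$.

\subsection{Reduction to Two Levels}
Let $\chi=\chi(p)=n(p_0-p)/2$. On $\bone^\perp$ we have $L=(nt+\chi)I+H$, where $H=E-\chi\bu\bu^T$. Let $\cI=\{p:0\le\chi\le C_4\Lambda\}$ with $C_4$ large. For $p\le\min\cI$ we have $\Delta\ge\chi-\|E\|\ge\Lambda$, so $\omega\to1$ uniformly there by \eqref{eq_basic} and \eqref{eq_lin}. Applying \eqref{eq_norm} to the increments gives
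\begin{equation}\label{eq_freeze}
\sup_{p\in\cI}\|E(p)-E(p_0)\|\le n^{1/3}=o(\nu).
\end{equation}

\emph{The degrees.} At $p=p_0$ the $X_e$ are identically distributed with variance $v$. Write $E(p_0)=\diag(\bm\xi)-W$. The largest of the points $a_n(-\xi_j/\sqrt{nv}-b_n)$ converge jointly to those of a Poisson process of intensity $e^{-x}dx$ \cite[Proposition 4.1 and Corollary 4.2]{CLO26}. Let $\xi_i$ be the smallest of the $\xi_j$ and $\xi'$ the second smallest. Then $\xi_i=-(1+o(1))\Lambda$, the rescaled $-\xi_i$ has a Gumbel limit, and $(\xi'-\xi_i)/\nu$ converges in law to a positive variable. By \eqref{eq_freeze}, node $i$ has the smallest degree for all $p\in\cI$.

As before, $\|W\|\le C\sqrt n$. Bernstein's and Markov's inequalities give, for each fixed $\alpha\in(0,1)$,
\begin{equation}\label{eq_counts}
\#\{j:|\xi_j|\ge\alpha\Lambda\}\le n^{1-\alpha^2+o(1)},\qquad\max_{j,l}|(W^2-nvI)_{jl}|\le C\sqrt{n\log n}.
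\end{equation}
Split $\xi_j=\xi_j^{\rm in}+\xi_j^{\rm ex}$ into its internal and external parts. For fixed $\epsilon>0$, Bernstein's inequality gives $\xi_j\pm\epsilon(\xi_j^{\rm in}-\xi_j^{\rm ex})\ge-(\sqrt{1+\epsilon^2}+o(1))\Lambda$ for all $j$. Taking $j=i$ and letting $\epsilon\to0$ shows that
\begin{equation}\label{eq_half}
\xi_i^{\rm ex}=-(1/2+o(1))\Lambda .
\end{equation}

\emph{The remaining spectrum.} Let $\tilde\be=P\be_i/\|P\be_i\|$, so that $\|\tilde\be-\be_i\|=O(n^{-1/2})$. Let $P_i$ project onto $\cV_i=\{\bx\in\cV:x_i=0\}$, which is the orthogonal complement of $\bu$ and $\tilde\be$ in $\bone^\perp$. Put $\tilde E=P_iEP_i$. We claim that, on $\cV_i$ and uniformly on $\cI$,
\begin{equation}\label{eq_rest}
\tilde E\succeq(\xi'-\nu-o(\nu))I .
\end{equation}
The shift by $\nu$ is the one found in \cite{CLO26}; we give a direct proof of the form we need. By \eqref{eq_freeze} we may take $p=p_0$. Fix $0<\epsilon<1/10$, let $z=\xi'-(1+4\epsilon)\nu$, and define
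\[
B=\{j\ne i:\xi_j\le-(1-\epsilon^3)\Lambda\},\qquad B'=\{j\notin B\cup\{i\}:|\xi_j|\ge\epsilon\Lambda\}.
\]
By \eqref{eq_counts}, $|B|\le n^{1/100}$ and $|B||B'|=o(n)$. Let $x_i=0$, and let $\bx_B$ be the restriction of $\bx$ to $B$. Then
\[
\bx^T(E-zI)\bx\ge\big((1+4\epsilon)\nu-2|B|\big)\|\bx_B\|^2+\sum_{j\notin B\cup\{i\}}\Big[(\xi_j-z-\|W\|)x_j^2-2x_j(W\bx_B)_j\Big].
\]
The coefficient of $x_j^2$ is at least $\epsilon^3\Lambda/2$ on $B'$ and at least $(1-2\epsilon)\Lambda$ elsewhere. Minimizing over each $x_j$ and using \eqref{eq_counts} bounds the sum below by
\[
-\frac{\|W\bx_B\|^2}{(1-2\epsilon)\Lambda}-\frac{8|B||B'|}{\epsilon^3\Lambda}\|\bx_B\|^2\ge-(1+3\epsilon)\nu\|\bx_B\|^2 .
\]
So the quadratic form is nonnegative, which proves \eqref{eq_rest}.

\emph{The couplings.} Let $\bff_1=P_iE\bu$ and $\bff_2=P_iE\tilde\be$. Uniformly on $\cI$, for $k=1,2$,
\begin{equation}\label{eq_f}
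\|\bff_1\|^2\sim2nv,\qquad\|\bff_2\|^2\sim nv,\qquad\|\tilde E\bff_k\|=O(n),\qquad\|\tilde E^2\bff_k\|=o(n\Lambda).
\end{equation}
Again it suffices to take $p=p_0$. Up to vectors of norm $O(\log^2n)$, we have $\bff_1=\bg:=E\bu$ and $\bff_2=-W\be_i$. The first two claims follow from the law of large numbers and \eqref{eq_counts}. The third follows from \eqref{eq_quad} and from $\|EW\be_i\|\le2\|\bm\xi\|+\|W\|^2=O(n)$.

For the fourth, we show that $P_iE\bg$ and $P_iEW\be_i$ have all entries $O(\sqrt n\log n)$. The projector $P_i$ deletes coordinate $i$ and subtracts averages, so it suffices to bound the coordinates $j\ne i$ before projecting. For $(EW\be_i)_j=\xi_jX_{ij}-(W^2)_{ij}$ we use \eqref{eq_counts}. In $(E\bg)_j=\xi_jg_j-\sum_lX_{jl}g_l$ we have $g_j=O(\sqrt{\log n})$. Removing the term containing $X_{jl}$ from each $g_l$ changes the sum by $O(\sqrt n)$, and Hoeffding's inequality then bounds it by $O(\sqrt{n\log n})$. Now any $\bx$ with $\|\bx\|=O(n)$ and such small entries satisfies, by \eqref{eq_counts},
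\[
\|E\bx\|\le(\|W\|+\epsilon\Lambda)\|\bx\|+C\Lambda\|\bx\|_\infty n^{(1-\epsilon^2)/2+o(1)}\le(C\epsilon+o(1))n\Lambda
\]
for each fixed $\epsilon\in(0,1)$. This proves \eqref{eq_f}.

Let $z=z(p)$ be the smallest eigenvalue of $H$ on $\bone^\perp$. The test vector $\tilde\be-\bff_2/\Lambda$ gives
\[
z\le\frac{\xi_i-2\nu+o(\nu)}{1+(1+o(1))\nu/\Lambda}=\xi_i-\nu+o(\nu).
\]
Let $G=(\tilde E-zI)^{-1}$ on $\cV_i$. By \eqref{eq_rest}, $\nu\|G\|$ is bounded in probability, uniformly on $\cI$. The identities $G=-z^{-1}I-z^{-2}\tilde E+z^{-2}G\tilde E^2$ and $G=-z^{-1}I+z^{-1}G\tilde E$, with \eqref{eq_f}, give in turn
\begin{equation}\label{eq_G}
\|G\bff_k\|=o(1),\qquad\bff_k^TG\bff_k=-\|\bff_k\|^2/z+o(\nu).
\end{equation}

The mixed term is much smaller:
\begin{equation}\label{eq_mixed}
\bff_1^TG\bff_2=o(\beta).
\end{equation}
We prove this by a leave-one-out argument, as in \cite{DLS21,CLO26}. For each node $j$, let $E^{(j)}$ be $E(p)$ without the pairs containing $j$. For deterministic $p$ and $z$, put $\bx^{(j)}=(P_jE^{(j)}P_j-zI)^{-1}P_jE^{(j)}\bu$, or zero if the inverse on $\cV_j$ does not exist. By independence and Hoeffding's inequality, $|\sum_lX_{jl}x^{(j)}_l|\le C\sqrt{\log n}\,\|\bx^{(j)}\|$ for all $j$ and all $(p,z)$ in a grid of mesh $n^{-9}$ in $[0,1]\times[-n,0]$. Take $j=i$ and a grid point next to $(p,z(p))$ with the same graph. This changes the quantities in \eqref{eq_G} and \eqref{eq_mixed} by $o(1)$. Both $P_i(E-E^{(i)})P_i$ and $P_i(E-E^{(i)})\bu$ have bounded norm, so
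\[
G\bff_1=\bx^{(i)}+G\br,\qquad\|\br\|\le C(1+\|\bx^{(i)}\|).
\]
By \eqref{eq_G}, $\|\bx^{(i)}\|=o(1)$. Also $\bff_2$ is within $O(\sqrt{\log n})$ of the vector $(-X_{il})_l$. Hence $|\bff_2^TG\bff_1|\le C\sqrt{\log n}\,\|\bx^{(i)}\|+\|G\bff_2\|\|\br\|=o(\beta)$.

\emph{The effective matrix.} Let $\Phi$ have columns $\bphi_1=\bu-G\bff_1$ and $\bphi_2=\tilde\be-G\bff_2$. Then $\Phi^T\Phi=I+o(1)$ and $P_i(H-zI)\Phi=0$. The $2\times2$ Schur complement $\Theta=\Phi^T(L-\lambda_2(L)I)\Phi$ is positive semidefinite and singular, and $\by=\Phi\bm\alpha$ for some $\bm\alpha$ in its kernel. In particular,
\begin{equation}\label{eq_two}
\by=\alpha_1\bu+\alpha_2\be_i+o(1).
\end{equation}
By \eqref{eq_freeze} and \eqref{eq_half}, $|\tilde\be^TE\bu|=2|\xi_i^{\rm ex}|/\sqrt n+o(1)\sim\beta$. With \eqref{eq_G} and \eqref{eq_mixed}, this gives
\begin{equation}\label{eq_Theta}
\Theta_{11}=-\chi-z+\frac{2nv}{z}+o(\nu),\qquad\Theta_{22}=\xi_i-z+\frac{nv}{z}+o(\nu),\qquad|\Theta_{12}|\sim\beta .
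\end{equation}
Put $\cD=\Theta_{11}-\Theta_{22}$. Diagonalizing $\Theta$ yields, uniformly on $\cI$,
\begin{equation}\label{eq_Psi}
\omega=\Psi\Big(\frac{\cD}{2\beta}\Big)+o(1),\qquad\Psi(x)=\frac12\Big(1-\frac{x}{\sqrt{1+x^2}}\Big).
\end{equation}

\subsection{Scaling Limit and Detectability}
We now follow $\cD$ as edges are added. Let $p,p'\in\cI$, and suppose that $J=L(p')-L(p)$ has norm at most $\log^2n$. Let $\theta$ be the change in $\lambda_2(L)$, so that $|\theta|\le\|J\|$. Computing the new Schur complement in the basis formed by $\Phi=\Phi(p)$ and $\cV_i$ gives
\[
\Theta(p')=\Theta(p)+\Phi^T(J-\theta I)\Phi+O\big(\|J\|^2\|G(p')\|\big).
\]
Both Schur complements have smallest eigenvalue zero, so $|\theta|\le C\|\Phi^TJ\Phi\|+o(1)$. It follows that
\begin{equation}\label{eq_step}
\cD(p')-\cD(p)=\bphi_1^TJ\bphi_1-\bphi_2^TJ\bphi_2+o\big(1+\|\Phi^TJ\Phi\|\big).
\end{equation}

Fix $x_0>0$ and let $T=\inf\{p:\omega(p)\le\Psi(-x_0)\}$. The test vector $\tilde\be$ gives $\Delta(p_0)\le-\Lambda/2$, so $\omega(p_0)\to0$ and $\min\cI<T\le p_0$. By \eqref{eq_step}, one edge changes $\cD$ by $O(1)$. Hence \eqref{eq_Psi} gives $\cD(T)=-2\beta x_0+o(\beta)$. Since $\Theta_{11}\Theta_{22}=\Theta_{12}^2$, both diagonal entries are $O(\beta)$ at $T$. By \eqref{eq_Theta}, first $z\sim-\Lambda$, and then
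\begin{equation}\label{eq_loc}
\chi(T)=-\xi_i-\nu+o(\nu).
\end{equation}

Condition on the history up to $T$, identifying $i$ as the node of smallest degree at that time. Let $J=L(T+4\beta x/n)-L(T)$ for $0\le x\le3x_0$. Its norm is at most twice the largest number of new edges at a node, hence at most $\log^2n$. The numbers of absent external pairs are $(1-T+o(1))n^2/4$ in total and $(1-T+o(1))n/2$ at node $i$. The law of large numbers and monotonicity in $x$ give, uniformly in $x$,
\[
\bu^TJ\bu=4\beta x+o(\beta),\qquad\be_i^TJ\be_i=2\beta x+o(\beta).
\]
The vectors $\bphi_1-\bu$ and $\bphi_2-\be_i$ are determined at time $T$ and have norm $o(1)$. The matrix $J$ is positive semidefinite and increasing in $x$, and its conditional mean has norm $O(\beta)$. By Markov's inequality and the Cauchy--Schwarz inequality, the same two estimates therefore hold with $\bphi_1,\bphi_2$ in place of $\bu,\be_i$. So \eqref{eq_step} and \eqref{eq_Psi} give
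\[
\omega(T+4\beta x/n)=\Psi(x-x_0)+o(1)\qquad\text{uniformly for }0\le x\le3x_0 .
\]
In particular $p_c=T+4\beta(x_0+o(1))/n$, and \eqref{eq_loc} holds at $p_c$. As $x_0$ is arbitrary, this identifies both the law of $p_c$ and the curve around it.

It remains to treat K-means. For a split of the nodes into two parts, let $\bw$ be a unit vector that is orthogonal to $\bone$ and constant on each part. The optimal K-means split maximizes $(\bw^T\by)^2$. If the smaller part has $s$ nodes, then $|w_i|\le s^{-1/2}$ and $|\bw^T\bu|\le\sqrt{2s/n}$. By \eqref{eq_two}, a split with $s\ge\sqrt n$ scores $\omega(\bw^T\bu)^2+o(1)$. A split with $s<\sqrt n$ scores at most $1-\omega+o(1)$, and isolating node $i$ attains this value. If the limit of $\omega$ exceeds $1/2$, the optimum has $(\bw^T\bu)^2\to1$ and misclassifies $o(n)$ nodes. If the limit is below $1/2$, the optimum has $s<\sqrt n$. We have proved the following.

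\begin{theorem}\label{thm_sbm}
Consider the stochastic block model with $n_1=n_2$, fixed internal edge probability $p_0\in(0,1)$ in both communities, and fixed noise level $q\in[0,1]$. Let $v=p_0(1-p_0)+q(1-q)$. As $n\to\infty$:
\begin{enumerate}
\item For every real $x$,
\[
\PP\left(p_c\ge p_0-2\sqrt{\frac vn}\Big(b_n+\frac{x-1}{a_n}\Big)\right)\to\exp(-e^{-x}).
\]
\item In probability, uniformly for $x$ in compact sets,
\[
\omega\Big(p_c+\frac{4x\sqrt{2v\log n}}{n}\Big)\to\frac12\Big(1-\frac{x}{\sqrt{1+x^2}}\Big).
\]
\item At the same values of $p$, the fraction of nodes correctly classified by the optimal K-means split tends in probability to $1$ for each fixed $x<0$, and to $1/2$ for each fixed $x>0$.
\end{enumerate}
\end{theorem}

Chen and Hero observed that the limiting critical value of this model does not depend on $q$. Theorem~\ref{thm_sbm} shows how the noise enters at finite $n$. The displacement of $p_c$, its fluctuations and the width of the transition are all proportional to $\sqrt v$. Their orders are $\sqrt{(\log n)/n}$, $1/\sqrt{n\log n}$ and $\sqrt{\log n}/n$, respectively.

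\section{Conclusion}
For two arbitrary communities of comparable sizes with $p^*$ bounded away from one, the Fiedler vector loses its overlap with the communities within a window of order at most $\eta/n$, at every density and noise level. Dense examples attain this order, and the dense symmetric block model has an explicit scaling limit. We have not shown that the bound is optimal for sparse networks. For general communities our results describe the overlap; the drop of K-means to chance level is proved only in the critical window of the block model.

\end{document}
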